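# Submodular approximation guarantees do not extend to weakly DR-submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak DR-submodularity allows the marginal gains of a set function to grow by a factor $1/\alpha$. Many algorithms for submodular functions still work under this assumption, with a loss that depends only on $\alpha$. We show that this fails in general, for all algorithms and even as $\alpha\to1$. We construct a down-closed constraint on $d$ elements over which every monotone submodular function can be maximized within a factor $4$ in polynomial time. Over the same constraint, with $\alpha=1-d^{-c}$, beating a factor $d^{c}$ takes more than $2^{d^c}$ value queries, where $c>0$ is an absolute constant. For minimization, we construct a constraint with a polynomial-time $(1+o(1))$-approximation for submodular costs, but no constant-factor approximation from polynomially many queries when $\alpha=1-o(1)$.

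## 1 Introduction

Objectives in sparse learning, experimental design and auctions often have diminishing returns (DR) only approximately. A common model is *$\alpha$-weak DR-submodularity* (Lehmann et al., 2006): enlarging a set raises the marginal gain of an element by a factor of at most $1/\alpha$.

This model has a strong algorithmic record. Guarantees for submodular functions have been extended to it for welfare maximization (Lehmann et al., 2006), robust maximization (Bogunovic et al., 2018), the integer lattice (Kuhnle et al., 2018), and matroid and knapsack constraints (Nong et al., 2019). El Halabi & Jegelka (2020) extended the convex approach to unconstrained minimization, as well as threshold rounding for matroid, cut and cover constraints. In these results the loss is controlled by $\alpha$. Each is proved by revisiting one particular analysis, which leaves a general question: *If a problem can be approximated well for submodular objectives, can it be approximated well for weakly DR-submodular ones?*

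The negative results that we know of concern other relaxations. Functions that are only pointwise close to submodular can be hard to maximize (Horel & Singer, 2016; Hassidim & Singer, 2017), and pointwise perturbations also destroy welfare guarantees (Roughgarden et al., 2017). Additive violations of submodularity can accumulate (Chierichetti et al., 2020). Under the weaker submodularity ratio of Das & Kempe (2011), the greedy algorithm can fail on a matroid (Ward & Feldman, 2026). The examples in these works are not required to control every marginal gain multiplicatively.

We answer the question negatively, for both of the problems
$$\max_{S\in\mathcal C}F(S)\qquad\text{and}\qquad\min_{S\in\mathcal C}F(S),$$
where $\mathcal C$ is a known family of subsets of a $d$-element set. Our contributions are:

- a separation for maximization: a constant factor for $\alpha=1$, against a *polynomial* factor for $\alpha=1-d^{-c}$, even with $2^{d^c}$ queries (Theorem 1);
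- a separation for minimization: a factor $1+o(1)$ for $\alpha=1$, against an *unbounded* factor for $\alpha=1-o(1)$ (Theorem 2);
- the construction behind both: an inequality that holds for all submodular functions and fails by a factor $\Omega(1/\epsilon)$ when $\alpha=1-\epsilon$, on only $\mathrm{poly}(1/\epsilon)$ elements (Proposition 1).

Two simple reductions delimit these results (Proposition 2). Every guarantee extends when $1-\alpha=o(d^{-2})$, and exact algorithms extend for every $\alpha$. Our constraint families are explicit but built for the purpose, and we make no attempt to optimize the constant $c$, which is small.

## 2 Preliminaries

**Notation.** The ground set is $V$, with $|V|=d$. We write $F(A\mid B)=F(A\cup B)-F(B)$ and $S+e=S\cup\{e\}$. All objectives are normalized ($F(\emptyset)=0$) and non-decreasing. They are accessed through a value oracle, and arithmetic on their values has unit cost. In the lower bounds, an algorithm knows $\mathcal C$, may query infeasible sets, and has unlimited computation.

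**Set function classes.** We use the following definition of Lehmann et al. (2006).

**Definition 1.** For $\alpha\in(0,1]$, $F$ is *$\alpha$-weakly DR-submodular* if $F(e\mid A)\ge\alpha F(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$.

The case $\alpha=1$ is submodularity, and $h$ always denotes a submodular function. Telescoping gives
$$F(S\mid B)\le\tfrac1\alpha F(S\mid A)\ \text{ for }A\subseteq B,\qquad F\Big(\bigcup_iS_i\Big)\le\tfrac1\alpha\sum_iF(S_i).\tag{1}$$
The truncation $\min\{F,t\}$ keeps the parameter $\alpha$, since its marginal gains are $\min\{F(e\mid A),(t-F(A))^+\}$.

**Two standard tools.** The first is familiar from entropy rates. The second is list decoding of Reed–Solomon codes.

**Lemma 1.** *If $Q_0,Q_1,\dots$ is a stationary sequence of random sets, then*
$$\mathbb E\,h(Q_0\mid Q_1\cup\dots\cup Q_s)\le\tfrac1s\,\mathbb E\,h(Q_1\cup\dots\cup Q_s).$$

*Proof.* By submodularity and stationarity, the left side is at most $\mathbb E\,h(Q_i\mid Q_{i+1}\cup\dots\cup Q_s)$ for each $1\le i\le s$. Sum over $i$. ∎

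**Lemma 2** (Sudan, 1997). *Let $1\le a,b\le q$ be integers. Given at most $a^2/b$ points of $\mathbb F_q^2$, all polynomials of degree at most $b$ that pass through at least $2a$ of them can be listed deterministically in time $\mathrm{poly}(q)$.*

*Proof.* Counting coefficients gives a nonzero $Q(X,Y)$ that vanishes on the points, with $\deg_XQ<a$ and $\deg_YQ\le a/b$. For each polynomial $f$ sought, $Q(X,f(X))$ has degree below $2a$ and at least $2a$ roots. So $Y-f(X)$ divides $Q$, and it suffices to factor $Q$ (Lenstra, 1985). ∎

## 3 Amplifying small violations of submodularity

We construct two collections of sets, called *targets* and *test sets*. For a submodular function, targets are on average worth hardly more than test sets. For one weakly DR-submodular function, they are worth far more.

**Proposition 1.** *For every $\epsilon\in(0,1/10]$ there are a prime $p$ with $1/\epsilon\le p\le\mathrm{poly}(1/\epsilon)$, a set $U$ of size $p^{10}$, an explicit family of $p^9$ targets $T\subseteq U$, and explicit nonempty test sets $(Z_\omega)_{\omega\in\Omega}$ with the following properties.*

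*(a) Every submodular $h$ satisfies $\mathbb E\,h(T)\le(1+\epsilon)\,\mathbb E\,h(Z_\omega)$, for uniform $T$ and $\omega$.*

*(b) Some $(1-\epsilon)$-weakly DR-submodular $F:2^U\to[0,1]$ has $F(T)=1$ for all targets and $F(Z_\omega)\le\epsilon$ for all $\omega$.*

*(c) $|\Omega|$ is a power of $p$, with $|U|\le|\Omega|\le2^{\mathrm{poly}(1/\epsilon)}$. A test set that maximizes a given submodular function within a factor $3$ can be found deterministically in time $\mathrm{poly}(1/\epsilon)$.*

In particular, $F\le h\le DF$ forces $D\ge1/(2\epsilon)$, which is polynomial in $|U|$. This only rules out algorithms that replace $F$ by a submodular surrogate. Section 4 rules out all algorithms. The omitted proofs of this section are in Appendix A.

### 3.1 Targets and test sets

Let $\eta=\epsilon/7$, $\gamma=1+\eta$ and $w_j=\gamma^j$. Let $k$ be the least positive integer with $W:=w_k\ge32(k+1)/\epsilon^2$. Define, in this order,
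$$C=\frac{2W}\eta,\quad s=\lceil kC\rceil,\quad n=80s^2,\quad R=n^{27},\quad\Gamma=\frac{2WR^4}\eta,\quad m=\lceil n^{26}\Gamma\rceil .$$
Choose a prime $p$ with $8sm/(\epsilon W)\le p\le16sm/(\epsilon W)$. Since $k=O(\epsilon^{-1}\log\epsilon^{-1})$ and $W\le64k/\epsilon^2$, all these numbers are polynomial in $1/\epsilon$. Also $p\ge m>s\ge\max\{3k,W,1/\epsilon\}$.

The set of *points* is $U=\mathbb F_{p^3}^2\times\mathbb F_p^4$. We call $\{v\}\times\mathbb F_p^4$ the *sheet* $v$. The *row* of a point $(v,x)$ is $x_1\in\mathbb F_p$, so rows run across all sheets. For $0\le j\le k$, let $u_j=(1,j,j^2,j^3)\in\mathbb F_p^4$. Any four of these vectors are independent.

- A *line of type $j$* is a coset of $\mathrm{span}(u_j)$ within a sheet. It has one point in each row.
- A *plane of type $j<k$* is a coset of $\mathrm{span}(u_j,u_{j+1})$ within a sheet.
- Give the $kp^2$ planar cosets $\Pi\subseteq\mathbb F_p^4$ distinct nonzero labels $t_\Pi\in\mathbb F_{p^3}$, and put $g_\Pi=(t_\Pi,t_\Pi^2)$. For a sheet $v$ and $j<k$, define the *bundle*
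$$X_{v,j}=\bigcup_{\Pi\text{ of type }j}\ \bigcup_{a=1}^s\ \{v+ag_\Pi\}\times\Pi .$$

For $O\subseteq U$ and a tuple $A$ of rows, let $O[A]$ be the part of $O$ in those rows. A *segment of type $j$* is a set $L[A]$, where $L$ is a line of type $j$ and $A\in\mathbb F_p^m$.

The **targets** are the lines of type $k$. A **test set** is a union
$$Z=Y^1\cup\dots\cup Y^s\ \cup\ X_{v,0}[A_0]\cup\dots\cup X_{v,k-1}[A_{k-1}],$$
where $v$ is a sheet, the $Y^i$ are segments of type $0$ in that sheet, and $A_j\in\mathbb F_p^m$. The index $\omega$ lists all these choices, so $|\Omega|=p^{6+s(3+m)+km}$.

*Proof sketch of Proposition 1(a).* Within a plane of type $j$, each point of a line of type $j+1$ lies on a line of type $j$. Once a random sample of rows of the plane is given, the marginal gain of that point is bounded by the average gain along lines of type $j$. The bundle makes this sample nearly free. Repeating the step $k$ times leads from type $0$ to type $k$. ∎

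A single step resembles the symmetry argument of Immorlica et al. (2008) against cross-monotonic cost sharing. Here the steps are arranged so that a weakly DR-submodular function can gain a factor $\gamma$ in each of them.

### 3.2 The function

A *cell* is a point, line, plane or bundle. These have *levels* $l=0,1,2,3$ and *weights* $\nu_l=1,n^{18},n^{24},n^{26}$, respectively. A *complex* is a family of cells closed under taking subcells, and $\langle x\rangle$ is the complex generated by the cell $x$. A complex *covers* the points that it contains. Let $\|K\|$ be the total weight of the maximal cells of $K$. We call $K$ *admissible* if $\|K\|\le R$.

Define integers $c_x$ recursively so that $\delta(K):=\sum_{x\in K}c_x$ satisfies $\delta(\langle x\rangle)=\nu_l$ for every cell $x$ of level $l$. Let
$$r(S)=\min\{\delta(K):K\text{ is admissible and covers }S\},$$
with $\min\emptyset=\infty$. We call $S$ *light* if $r(S)<R/5$. Subsets of light sets are light. This is a predimension construction in the style of Hrushovski (1993), truncated as in Balcan & Harvey (2018).

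**Lemma 3.** *Admissible complexes satisfy $\|K\|/2\le\delta(K)\le\|K\|$. Each light $S$ has a largest optimal complex $K(S)$, and $K(S)\subseteq K(S')$ for light sets $S\subseteq S'$. If $K(S)$ covers $e$, then $r(S+e)=r(S)$ and $K(S+e)=K(S)$. Otherwise $r(S+e)=r(S)+1$.*

Next we price the points within an admissible complex $K$. A point is *mixed* if it lies on two lines of $K$ whose types differ by at least $3$. Let $M_K$ be the set of mixed points. Every other point $e$ on a line of $K$ is *assigned* to the line of lowest type through it in $K$, and $j_K(e)$ denotes that type. Let $S_L$ be the set of points of $S$ assigned to $L$.

For $\theta\in[0,1]^{\mathbb F_p}$, write $\theta(O)=\sum_{e\in O}\theta_{\mathrm{row}(e)}$. With $\psi_j(y)=w_j\,(y+\eta\min\{y,R\})$, define
$$\phi_K(S)=\min_\theta\Big\{C\sum_{a\in\mathbb F_p}\big(1-\sqrt{\theta_a}\big)^2+W\theta(M_K)+\sum_{\text{lines }L\in K}\psi_{\mathrm{type}(L)}\big(\theta(S_L)\big)\Big\}.\tag{2}$$

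A point on a line of type $j$ thus costs about $w_j$. The minimization caps the cost of each row at $C$, which makes test sets cheap. The first $R$ points on a line cost $w_{j+1}$ each. As a result, a line of type $j+1$ costs almost the same whether or not the plane of type $j$ around it belongs to $K$. This is the reason for the next lemma.

**Lemma 4.** *If $K\subseteq K'$ are admissible and cover $S$, then $|\phi_K(S)-\phi_{K'}(S)|\le WR^4$.*

For light $S$, set
$$F^\circ(S)=\Gamma\,r(S)+\phi_{K(S)}(S).$$
The complex $K(S)$ changes only when $r$ increases. The term $\Gamma$ then dominates the change bounded in Lemma 4.

**Lemma 5.** *If $S\subseteq S'$, $e\notin S'$ and $S'+e$ is light, then $F^\circ(e\mid S)\ge(1-\epsilon)F^\circ(e\mid S')\ge0$.*

Finally, let $\kappa=4sm/\epsilon$. The function of Proposition 1(b) is $F(S)=\min\{1,F^\circ(S)/\kappa\}$ on light sets, and $F(S)=1$ on all other sets.

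## 4 Inapproximability results

Both constraint families consist of easy solutions together with superpolynomially many solutions indexed by polynomials. For a submodular objective, Proposition 1(a) shows that either an easy solution is nearly optimal, or few symbols remain plausible and list decoding finds the optimum. Proposition 1(b) lets a weakly DR-submodular objective escape both cases. Full proofs are in Appendix B.

### 4.1 Maximization

**Theorem 1.** *There is a constant $c>0$ such that, for all large $d$, some explicit down-closed family $\mathcal C\subseteq2^V$ has the following properties.*

*(i) A deterministic algorithm running in time $\mathrm{poly}(d)$ finds, for every submodular $h$, a set $S\in\mathcal C$ with $h(S)\ge\frac14\max_{\mathcal C}h$.*

*(ii) For every randomized algorithm that makes at most $2^{d^c}$ queries and returns $S\in\mathcal C$, there is a $(1-d^{-c})$-weakly DR-submodular $H$ with $\max_{\mathcal C}H>0$ such that $H(S)\le d^{-c}\max_{\mathcal C}H$ with probability $1-o(1)$.*

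*Proof sketch.* We take many copies of $U$. A codeword selects one target in each of $q$ copies. An easy solution is a union of many test sets and few targets. After a greedy choice of an easy solution, every test set has small marginal gain. For submodular objectives, most targets then have small gain as well, so the good codewords can be listed. In the hard instances, the easy solutions and all but one codeword have small value. ∎

### 4.2 Minimization

**Theorem 2.** *There is a constant $c>0$ such that, for all large $d$ and $\xi=(\log d)^{-c}$, some explicit family $\mathcal C\subseteq2^V$ has the following properties.*

*(i) A deterministic algorithm running in time $\mathrm{poly}(d)$ finds, for every submodular $h$, a set $S\in\mathcal C$ with $h(S)\le(1+\xi)\min_{\mathcal C}h$.*

*(ii) For every randomized algorithm that makes at most $d^{1/\xi}$ queries and returns $S\in\mathcal C$, there is a $(1-\xi)$-weakly DR-submodular $H$ such that $H(S)\ge\xi^{-1}\min_{\mathcal C}H>0$ with probability $1-o(1)$.*

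*Proof sketch.* The roles are exchanged: targets are the easy solutions, and codewords select test sets. If many test sets are cheap, then so is some target. If few are cheap, the cheap codewords can be listed. The hard instances hide one cheap codeword, in the manner of Svitkina & Fleischer (2011). ∎

The extension to constrained minimization given by El Halabi & Jegelka (2020) therefore has no analogue for arbitrary constraints and algorithms. An $\alpha$-weakly DR-submodular function has submodularity ratio at least $\alpha$, so both lower bounds also hold for the notion of Das & Kempe (2011).

### 4.3 When guarantees do extend

**Proposition 2.** *Let $F$ be $\alpha$-weakly DR-submodular.*

*(i) There is a submodular $h$, computable in polynomial time from $F$, with $F\le h\le\big(1+\frac{1-\alpha}\alpha d^2\big)F$.*

*(ii) Suppose that every submodular function can be optimized exactly over $\mathcal C$ with $Q$ queries. Then $F$ can be optimized over $\mathcal C$ to any relative accuracy with $Q+d$ queries.*

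By (i), no separation is possible when $1-\alpha=o(d^{-2})$. The inverse-polynomial value of $1-\alpha$ in Theorem 1 is thus optimal up to its exponent. By (ii), the factor $1+\xi$ in Theorem 2 cannot be replaced by $1$. Part (i) is a weighted form of the quadratic correction of Chierichetti et al. (2020). Part (ii) uses an ordinal transformation as in Chambers & Echenique (2009).

## 5 Conclusion

Approximability is discontinuous at $\alpha=1$, for both maximization and minimization. Known extensions to weakly DR-submodular functions therefore depend on properties of the particular constraints they treat. Two questions remain open: whether the gap for minimization can be made polynomial, and which constraint families admit an extension.

## A Proofs for Section 3

### A.1 Proofs for Section 3.1

**Proof of Proposition 1(a).** Draw a uniform test set $Z$, with sheet $v$. Let $Z_j$ be the union of $Y^1,\dots,Y^s$ and the sets $X_{v,i}[A_i]$ with $i<j$, so that $Z_k=Z$. Let $Y_j$ be a fresh segment of type $j$ in sheet $v$, with uniform line and rows. Put
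$$\mu_j=\mathbb E\,h(Y_j\mid Z_j),\qquad\zeta=\mathbb E\,h(Z).$$
Lemma 1, applied to independent segments in sheet $v$, gives $\mu_0\le\zeta/s$. We claim that $\mu_{j+1}\le\mu_j+\zeta/s$.

Let $e_1,\dots,e_m$ be the sampled points of $Y_{j+1}$. Let $P=\{v\}\times\Pi$ be the plane of type $j$ that contains their line, and let $L_i\subseteq P$ be the line of type $j$ through $e_i$. Monotonicity and submodularity give
$$h(Y_{j+1}\mid Z_{j+1})\le h\big(P[A_j]\mid X_{v,j}[A_j]\big)+\sum_{i=1}^mh\big(e_i\mid Z_j\cup L_i[A_j]\big).$$

For the first term, let $Q_a=(\{v+ag_\Pi\}\times\Pi)[A_j]$. This sequence is stationary, because $v$ is uniform and independent of $(\Pi,A_j)$. We have $Q_0=P[A_j]$ and $Q_1\cup\dots\cup Q_s\subseteq X_{v,j}[A_j]\subseteq Z$. By Lemma 1, the first term has expectation at most $\zeta/s$.

For the sum, condition on $v$ and $Z_j$. Each $e_i$ is a uniform point of the sheet, independent of $A_j$. So $L_i$ is a uniform line of type $j$, and the row of $e_i$ and the $m$ entries of $A_j$ are independent uniform rows, independent of $L_i$. By Lemma 1, each summand has expectation at most $\frac1m\mathbb E\,h(L_i[A_j]\mid Z_j)=\mu_j/m$. This proves the claim, and hence $\mu_k\le(k+1)\zeta/s$.

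Let $T$ be the line of $Y_k$, which is a uniform target. Then
$$h(T\mid Z)\le h(Y_k\mid Z)+\sum_{e\in T}h(e\mid Z\cup Y_k).$$
Applying Lemma 1 to the rows once more,
$$\mathbb E\,h(T\mid Z)\le\Big(1+\frac pm\Big)\mu_k\le\frac{32s}{\epsilon W}\cdot\frac{k+1}s\,\zeta\le\epsilon\zeta .$$
The result follows from $h(T)\le h(Z)+h(T\mid Z)$. ∎

**Proof of Proposition 1(c).** The size of $\Omega$ was computed above. For the algorithm, enumerate $v$. A test set is then a union of $km+s$ items, each chosen freely from its own list. An item is either one row of a bundle or one segment.

The best row can be found by enumeration. A segment with at least half the best marginal gain can be found by enumerating lines and running $m$ greedy steps on each (Nemhauser et al., 1978). Choose the items in turn in this way, obtaining $Z$. Given $Z$, the $i$-th item of any competing test set has marginal gain at most twice the gain of step $i$. Its value is therefore at most $3h(Z)$. ∎

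### A.2 Proofs for Section 3.2

A *trace* of a set is a nonempty intersection of that set with a sheet. We use three geometric facts.

**(G1)** *Every trace of a cell, or of an intersection of two cells, is a point, a line or a plane.* The vectors $ag_\Pi$ with $1\le a\le s$ are nonzero and distinct, since $a(t,t^2)$ determines $t$ and $a$. So every trace of a bundle is a plane. The claim for intersections holds because any four of the $u_j$ are independent.

**(G2)** *Two lines in the same trace of a cell have types differing by at most $1$.* This follows from the same independence.

**(G3)** *Two distinct cells meet at most $2s^2$ common sheets.* Only two bundles $X_{v,j}$ and $X_{v',j'}$ need an argument. If $v=v'$, they meet no common sheet. Otherwise, note that $\{v+a(t,t^2):t\in\mathbb F_{p^3}\}$ is the graph of a quadratic with vertex $v$. Quadratics with different vertices agree in at most two points, and there are $s^2$ pairs $(a,a')$.

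A bundle meets $sp^2>2s^2$ sheets, so no bundle contains another. Consequently, for incomparable cells $x$ and $y$, the complex $\langle x\rangle\cap\langle y\rangle$ is generated by at most $2s^2$ cells, each of lower level than both.

**Proof of Lemma 3.** Let $N_l=R/\nu_l$. An admissible complex has at most $N_l$ maximal cells of level $l$ or higher. For $l\ge1$, we have $\nu_{l-1}=\nu_l/N_l^2$ and $N_l\ge n$.

We prove the bounds on $\delta$ by induction on the top level of $K$. Add the maximal cells of $K$ in order of non-increasing level. Adding a cell $x$ of level $l$ to the current complex $K_0$ raises $\delta$ by $\nu_l-\delta(K_0\cap\langle x\rangle)$. If $l=0$, the intersection is empty. Otherwise its top level is below $l$, and its weight is at most $2s^2N_l\nu_{l-1}\le\nu_l/2$. By induction, the increase lies in $[\nu_l/2,\nu_l]$.

Now let $K$ and $K'$ be optimal for light sets $S\subseteq S'$. Both have weight below $2R/5$, so $K\cup K'$ is admissible. A maximal cell of $K\cap K'$ is either maximal in $K$ or in $K'$, or is a trace of the intersection of two incomparable maximal cells, one from each. Cells of the second kind have total weight at most
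$$\sum_{l=1}^3N_l^2\cdot2s^2\nu_{l-1}\le\frac{6s^2R}n\le\frac R5 .$$
So $K\cap K'$ is admissible. It covers $S$, and hence
$$\delta(K\cup K')=\delta(K')+\delta(K)-\delta(K\cap K')\le\delta(K').$$
Thus $K\cup K'$ is optimal for $S'$. Taking $S=S'$ gives a largest optimal complex, and the general case gives $K(S)\subseteq K(S')$.

Adding the point $e$ to $K(S)$ shows that $r(S+e)-r(S)\in\{0,1\}$. The difference is $0$ if $K(S)$ covers $e$. Conversely, if it is $0$, then $K(S+e)$ is optimal for $S$. It therefore equals $K(S)$, which then covers $e$. ∎

**Proof of Lemma 4.** Let $\mathcal M$ consist of the cells that are maximal in $K$ or in $K'$, so $|\mathcal M|\le2R$. Let $\mathcal N$ consist of the points that belong to $\mathcal M$ and the traces of $x\cap y$ for distinct $x,y\in\mathcal M$. By (G3), $|\mathcal N|\le2R+4s^2R^2\le R^3$. Call a point *bad* if it is a member of $\mathcal N$.

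A point of $S$ that lies on no line of $K$ is maximal in $K$, and so is bad. Every mixed point of $K'$, and hence of $K$, is also bad. Indeed, its two lines lie in maximal cells $x,y$ of $K'$. By (G2), $x\ne y$ and $x\cap y$ contains no line in this sheet, so the trace of $x\cap y$ is the point itself.

Fix $\theta$. Drop the term for mixed points from (2), and delete the bad points from $S$. For each of $K$ and $K'$, this lowers the objective by an amount in $[0,2WR^3]$. Every remaining point is assigned in both complexes.

Suppose a remaining point $e$ is assigned to a line $L$ of type $j$ in $K$, and moves to $L'\ne L$ in $K'$. Then $L'\notin K$ and $L'$ has type below $j$. Choose maximal cells $x\supseteq L$ of $K$ and $y\supseteq L'$ of $K'$. They are distinct, since $L'\notin K$. Let $z\in K\cap\mathcal N$ be the trace of $x\cap y$ that contains $e$.

The cell $z$ is not a point, since $e$ is not bad. It is not a plane, since it would then be the whole trace of $y$ and would contain $L'$. So $z$ is a line of $K$ through $e$, of type at least $j$. Applying (G2) to $y$, we get $z=L$, and $L'$ has type $j-1$. In particular, only lines in $\mathcal N$ lose points.

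A line $L'\notin K$ meets each maximal cell of $K$ in at most one point, so it receives at most $R$ points. On $[0,R]$ we have $\psi_{j-1}(y)=w_jy$. Each moved point therefore contributes exactly $w_j\theta(\{e\})$ on its new line. Its old line loses the same amount, up to a total error of at most $\eta WR$ per line.

The two objectives thus differ by at most $2WR^3+\eta WR\,|\mathcal N|\le WR^4$, for every $\theta$. ∎

**Proof of Lemma 5.** We first estimate $F^\circ(e\mid S)$. Write $K=K(S)$.

*Case 1: $K$ does not cover $e$.* Then $r$ increases by one. Replacing $K$ by $K(S+e)$ changes $\phi$ by at most $WR^4$, and adding $e$ then changes it by at most $\gamma W$. So the marginal gain lies in $[(1-\eta)\Gamma,(1+\eta)\Gamma]$.

*Case 2: $K$ covers $e$.* Neither $r$ nor the complex changes. The point $e$ lies on a line of $K$, since otherwise deleting it from $K$ would lower $\delta$. If $e$ is mixed, the gain is $0$. Otherwise, let $j=j_K(e)$ and $a=\mathrm{row}(e)$. Define the load of row $a$ by
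$$x(S)=W\,|M_K[a]|+\sum_{e'\in S[a]\text{ assigned}}w_{j_K(e')} .$$
As a function of $\theta_a$, the first term of (2) has derivative $C(1-\theta_a^{-1/2})$. The other terms together have slope in $[x(S),\gamma x(S)]$. Every minimizer therefore satisfies
$$\Big(\frac C{C+\gamma x(S)}\Big)^2\le\theta_a\le\Big(\frac C{C+x(S)}\Big)^2 .$$
Adding $e$ raises the objective by between $w_j\theta_a$ and $\gamma w_j\theta_a$. It raises the load by $w_j$, and $\gamma w_j\le\eta C$. We use a minimizer for $S$ to bound the gain from above, and a minimizer for $S+e$ to bound it from below. This gives
$$\gamma^{-2}\pi(S)\le F^\circ(e\mid S)\le\gamma\,\pi(S),\qquad\pi(S):=w_j\Big(\frac C{C+x(S)}\Big)^2.\tag{3}$$

All gains are thus nonnegative. We now compare $S$ with $S'$.

If both sets are in Case 1, the ratio of the gains is at least $(1-\eta)/(1+\eta)\ge1-\epsilon$. If only $S$ is in Case 1, then $F^\circ(e\mid S')\le\gamma W\le(1-\eta)\Gamma\le F^\circ(e\mid S)$.

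If $S$ is in Case 2, then so is $S'$, by Lemma 3. We may assume that $e$ is not mixed in $K(S')$, and so not mixed in $K(S)$. Its assigned type does not increase. Mixed points stay mixed, and an assigned point either becomes mixed or has its type lowered by at most $2$. Hence $x(S')\ge\gamma^{-2}x(S)$, and $\pi(S')\le\gamma^4\pi(S)$. By (3), the ratio of the gains is at least $\gamma^{-7}\ge1-\epsilon$. ∎

**Proof of Proposition 1(b).** We have $K(\emptyset)=\emptyset$, so $F(\emptyset)=0$. By Lemma 5, $F$ is non-decreasing. Also $\kappa\le8s^2n^{26}\Gamma=\Gamma R/10$. So if $F(S')<1$, then $r(S')<R/10$, and $S'+e$ is light for every $e$. For $S\subseteq S'$ we then have
$$F(e\mid S)=\min\{F^\circ(e\mid S)/\kappa,\ 1-F(S)\},$$
and Lemma 5 gives the weak DR inequality. If $F(S')=1$, that inequality is trivial.

To evaluate $F$, suppose that $K$ covers $S$ and $\|K\|<R/5$. Then $S$ is light and $K\cup K(S)$ is admissible. Two applications of Lemma 4 give
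$$|\phi_{K(S)}(S)-\phi_K(S)|\le2WR^4\le\Gamma.\tag{4}$$

For a test set $Z$, let $K$ be generated by its $k$ bundles and $s$ lines. Then $\|K\|\le2kn^{26}<R/5$. The bundles meet pairwise disjoint sets of sheets and avoid sheet $v$, so there are no mixed points. Take $\theta_a=0$ on the at most $km$ rows in $A_0,\dots,A_{k-1}$, and $\theta_a=1$ elsewhere. This shows $\phi_K(Z)\le kmC+\gamma sm\le3sm$. By (4),
$$F^\circ(Z)\le2kn^{26}\Gamma+\Gamma+3sm\le4sm=\epsilon\kappa .$$

For a target $T$, take $K=\langle T\rangle$. Since $r(T)\ge1$, (4) gives
$$F^\circ(T)\ge\phi_K(T)\ge p\min_{t\in[0,1]}\big\{C(1-t)^2+Wt^2\big\}=\frac{pCW}{C+W}\ge\frac{pW}2\ge\kappa .\qquad∎$$

## B Proofs for Section 4

Both constructions use disjoint copies of $U$, called *blocks*. They are indexed by $\sigma\in\mathbb F_q\times I$, and $S^\sigma\subseteq U$ denotes the part of $S$ in block $\sigma$. We pad the ground set to size $d$ with elements that lie in no feasible set and do not affect the hard objectives. In B.1 and B.2, $F$ is the function of Proposition 1.

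### B.1 Proof of Theorem 1

**The family.** Let $b$ be a large integer, and apply Proposition 1 with $\epsilon=1/(6b^4)$. Put $q=p^{10}$ and $I=\mathbb F_p$. Fix a surjective $\mathbb F_p$-linear map $\iota:\mathbb F_q\to I$, and identify each of its fibers with the $p^9$ targets. A pair $(x,y)\in\mathbb F_q^2$ then names a target $T_{x,y}$ in block $(x,\iota(y))$, and every target in every block is named once.

Let $\mathcal P$ be the set of the $q^b$ polynomials of degree at most $b$ with $f(0)=0$. Put $E_f=\bigcup_xT_{x,f(x)}$. Call a set *easy* if it is a union of at most $n_1=6b^3q$ test sets and at most $n_2=\lceil q/b\rceil$ targets, taken from any blocks. The family $\mathcal C$ consists of all subsets of easy sets and all subsets of the sets $E_f$.

The blocks contain $p^{21}\le b^{c_0}$ elements, for an absolute constant $c_0$. We take $b=\lfloor d^{1/c_0}\rfloor$ and $c=1/(2c_0)$.

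**Part (i).** Choose $n_1$ test sets in turn, each with at least a third of the largest marginal gain. This is possible by applying Proposition 1(c) in every block. Then choose $n_2$ targets greedily. Let $G$ be the resulting easy set, let $g_1$ and $g_2$ be the gains of the two phases, and let $g=h(G)=g_1+g_2$. By submodularity, every test set $Z$ and target $T$ satisfy
$$h(Z\mid G)\le3g_1/n_1,\qquad h(T\mid G)\le g_2/n_2.\tag{5}$$
So every easy set has value at most $4g$. If $g=0$, all feasible sets have value $0$, so assume $g>0$.

Apply Proposition 1(a) to $h(\cdot\mid G)$ in each block. With (5), this gives
$$\sum_{x,y}h(T_{x,y}\mid G)\le q^2\cdot\frac{6g}{n_1}=\frac{gq}{b^3}.$$
Call $(x,y)$ *heavy* if $h(T_{x,y}\mid G)>g/q$. There are at most $q^2/b^3\le n_2^2/b$ heavy pairs.

If $h(E_f)>4g$, then $\sum_xh(T_{x,f(x)}\mid G)>3g$. The pairs that are not heavy contribute at most $g$, and each heavy pair contributes at most $g/n_2$. So $f$ passes through more than $2n_2$ heavy pairs, and Lemma 2 lists all such $f$. We return the best of $G$ and the sets $E_f$ for the listed $f\in\mathcal P$.

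**Part (ii).** Let $D_f$ be the set of the $q$ blocks met by $E_f$. For $f\ne f'$, the polynomial $f-f'$ is nonconstant, so it takes each value in $\ker\iota$ at most $b$ times. Hence
$$|D_f\cap D_{f'}|\le bq/p\le q/(4b^2).\tag{6}$$

We use a fractional version of the matroids of Balcan & Harvey (2018). For $J\subseteq\mathcal P$, let $D_J=\bigcup_{f\in J}D_f$. For $z\in[0,1]^{\mathbb F_q\times I}$ and $\mathcal K\subseteq\mathcal P$, define
$$\Delta(J,z)=|D_J|+\sum_{\sigma\notin D_J}z_\sigma-|J|\Big(q-\frac qb\Big),\qquad\rho_{\mathcal K}(z)=\min\Big\{q,\min_{J\subseteq\mathcal K,\ |J|\le4b}\Delta(J,z)\Big\}.$$
By (6) and inclusion–exclusion,
$$\Delta(J,z)\ge\frac{|J|q}{2b}\qquad\text{whenever }|J|\le4b.\tag{7}$$
So $\rho=\rho_{\mathcal K}$ is normalized, non-decreasing and concave. If $\rho(z)<q$, every optimal $J$ has $|J|<2b$.

We claim that $\rho$ has diminishing returns: for $z\le z'$ and $y\ge0$ with $z'+y\le1$,
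$$\rho(z+y)+\rho(z')\ge\rho(z)+\rho(z'+y).\tag{8}$$
If a term on the left equals $q$, this follows from monotonicity. Otherwise, let $J$ and $J'$ be optimal for $z+y$ and $z'$. Then $|J\cup J'|\le4b$, and it suffices to show
$$\Delta(J,z+y)+\Delta(J',z')\ge\Delta(J\cap J',z)+\Delta(J\cup J',z'+y).$$
The terms that count polynomials cancel. A block in both $D_J$ and $D_{J'}$ contributes $2$ on the left and at most $2$ on the right. A block in exactly one contributes at least $1+z_\sigma$ on the left and exactly that on the right. Any other block contributes equally to both sides. This proves (8).

Define $H_{\mathcal K}(S)=\rho_{\mathcal K}\big((F(S^\sigma))_\sigma\big)$. Let $S\subseteq S'$, and let $e\notin S'$ lie in block $\sigma$. If adding $e$ to $S'$ raises coordinate $\sigma$ by $t$, then adding it to $S$ raises that coordinate by at least $(1-\epsilon)t$. Monotonicity, (8) and concavity, used in this order, give $H_{\mathcal K}(e\mid S)\ge(1-\epsilon)H_{\mathcal K}(e\mid S')$. So each $H_{\mathcal K}$ is $(1-\epsilon)$-weakly DR-submodular.

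Every feasible set has $H_{\mathcal P}\le6q/b$. For $E_f$, take $J=\{f\}$. For an easy set, take $J=\emptyset$; then (1) bounds the value by $2(n_1\epsilon+n_2)\le6q/b$. On the other hand, $H_{\mathcal P\setminus\{f\}}(E_f)=q$, because for $f\notin J$, (6) and (7) give
$$\Delta(J,\mathbf 1_{D_f})=\Delta(J,0)+|D_f\setminus D_J|\ge\frac{|J|q}{2b}+q-\frac{|J|q}{4b^2}\ge q .$$

For any $S$, fewer than $2b$ polynomials $f$ satisfy $H_{\mathcal P\setminus\{f\}}(S)\ne H_{\mathcal P}(S)$. Indeed, this requires $H_{\mathcal P}(S)<q$, and $f$ must lie in every optimal $J$.

Fix the random seed of an algorithm with at most $2^b$ queries, and run it on $H_{\mathcal P}$. Count its output as one more query. For all but $2b(2^b+1)$ of the $q^b$ choices of $f$, the run on $H_{\mathcal P\setminus\{f\}}$ is identical, and its output has at most a fraction $6/b$ of the optimal value. Averaging over seeds gives one $f$ for which this happens with probability $1-o(1)$. For large $d$ we have $b\ge6d^c$ and $\epsilon\le d^{-c}$, which completes the proof. ∎

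### B.2 Proof of Theorem 2

**The family.** Let $b$ be a large integer and $\ell=b^2$. Apply Proposition 1 with $\epsilon=1/(8b^6)$. Let $q$ be the largest power of $p$ with $q^2\le d$. Since $\log|\Omega|\le\mathrm{poly}(b)$, we can take $b=\lfloor(\log d)^{2c}\rfloor$, for a small constant $c>0$, and have $q\ge|\Omega|^{2\ell}$. Then also $d\le q^3$.

Identify $\mathbb F_q$ with $I\times\Omega^\ell$, where $|I|=q/|\Omega|^\ell\ge\sqrt q$. The blocks contain $q|I||U|\le q^2$ elements. For $y=(i,\omega_1,\dots,\omega_\ell)$, let $Z_{x,y}$ be the copy of $Z_{\omega_1}\cup\dots\cup Z_{\omega_\ell}$ in block $(x,i)$. By (1), its value under $F$ is at most $2\ell\epsilon$.

The family $\mathcal C$ consists of all targets in all blocks, and of the sets $E_f=\bigcup_xZ_{x,f(x)}$ for all polynomials $f$ of degree at most $b$.

**Part (i).** Keep the $\lfloor q^2/(9b)\rfloor$ pairs $(x,y)$ with the smallest values $h(Z_{x,y})$. Use Lemma 2, with $a=\lfloor q/2\rfloor$, to list every $f$ whose graph consists of kept pairs. Return the cheapest of the listed sets $E_f$ and the targets.

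This is optimal unless the optimum is an unlisted $E_f$. In that case, fix any $\lambda>h(E_f)$. Some pair $(x,f(x))$ was not kept, so more than $q^2/(9b)$ pairs have $h(Z_{x,y})\le\lambda$. In some block, this holds for more than a fraction $1/(9b)$ of the tuples in $\Omega^\ell$. By monotonicity, in that block
$$\Pr_\omega[h(Z_\omega)\le\lambda]\ge(9b)^{-1/\ell}\ge1-1/b .$$
Proposition 1(a), applied there to $\min\{h,2\lambda\}$, gives
$$\mathbb E\min\{h(T),2\lambda\}\le(1+\epsilon)(1+1/b)\lambda\le(1+2/b)\lambda<2\lambda .$$
So some target costs at most $(1+2/b)\lambda$. Letting $\lambda$ decrease to $h(E_f)$ proves the factor $1+2/b\le1+\xi$.

**Part (ii).** Let $\Lambda=1/(2b^2)$, and put $F^+(A)=F(A)+\Lambda\,\mathbf 1[A\ne\emptyset]$. The reference objective is
$$H_*(S)=\min\Big\{1,\sum_\sigma F^+(S^\sigma)\Big\}.$$
It equals $1$ on every feasible set, since $F(T)=1$ and $q\Lambda\ge1$.

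Let $D_f$ be the set of blocks met by $E_f$, and let $n_f(S)$ be the number of these that $S$ meets. Put $H_f(S)=H_*(S)$ if $n_f(S)\le b$. Otherwise put
$$H_f(S)=\min\Big\{1,\ (b+1)\Lambda+\sum_{\sigma\in D_f}F(S^\sigma\mid E_f^\sigma)+\sum_{\sigma\notin D_f}F^+(S^\sigma)\Big\}.$$
Then $\Lambda\le\min_{\mathcal C}H_f\le H_f(E_f)=(b+1)\Lambda\le1/b$.

We check that $H_f$ is $(1-2/b)$-weakly DR-submodular. It suffices to do so before the truncation at $1$. An element in a block outside $D_f$ has the marginal gains of $F^+$, which is $(1-\epsilon)$-weakly DR-submodular. For an element $e$ in a block $\sigma\in D_f$, there are two regimes.

- *$S^\sigma=\emptyset$ and $n_f(S)\le b$.* The gain is $\Lambda+F(e)$, plus a correction when $n_f(S)=b$. By (1), $|F(A\mid Z)-F(A)|=|F(Z\mid A)-F(Z)|\le F(Z)$ for all $A$ and $Z$. The correction is therefore at most $(b+1)\,2\ell\epsilon\le\Lambda/b$ in absolute value.
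- *Otherwise.* The gain is $F(e\mid S^\sigma)$ if $n_f(S)\le b$, and $F(e\mid S^\sigma\cup E_f^\sigma)$ if $n_f(S)>b$.

All these gains are nonnegative, and as $S$ grows it can only pass from the first regime to the second. Two gains in the first regime have ratio at least $(1-1/b)/(1+1/b)\ge1-2/b$. A gain in the first regime is at least $F(e)$. In the second regime, the conditioning set grows with $S$. The remaining comparisons thus follow from the weak DR-submodularity of $F$.

Now fix $S$ and draw $f$ uniformly. Select $2b^2+b$ of the blocks that $S$ meets, or all of them if there are fewer. Suppose that at most $b$ selected blocks lie in $D_f$. Then either $n_f(S)\le b$, or $S$ meets $2b^2$ blocks outside $D_f$ and both objectives equal $1$. In both cases $H_f(S)=H_*(S)$.

The values of $f$ at distinct points are uniform and $(b+1)$-wise independent. So any $b+1$ given blocks all lie in $D_f$ with probability at most $|I|^{-(b+1)}$. Hence
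$$\Pr_f[H_f(S)\ne H_*(S)]\le\big(3b^2/\sqrt q\big)^{b+1}\le q^{-b/4}\le d^{-b/12}.$$

Fix the seed of the algorithm, run it on $H_*$, and take a union bound over its queries and its output. Since $1/\xi=o(b)$, with probability $1-o(1)$ over $f$ the run on $H_f$ is identical and returns a set of value $1$. This is at least $b\ge1/\xi$ times the optimum. Averaging over seeds gives the required $f$. ∎

### B.3 Proof of Proposition 2

(i) Let $\tau=(1-\alpha)/\alpha$. For distinct $i,j\notin S$,
$$F(i\mid S+j)-F(i\mid S)\le(1-\alpha)F(i\mid S+j)\le\tau F(i).$$
The left side is symmetric in $i$ and $j$, so it is at most $\tau\min\{F(i),F(j)\}$. Define
$$h(S)=F(S)+\tau\sum_{\{i,j\}:\ \{i,j\}\cap S\ne\emptyset}\min\{F(i),F(j)\}.$$
The added sum lowers this second difference by exactly $\tau\min\{F(i),F(j)\}$, so $h$ is submodular. Each of its fewer than $d^2$ summands is at most $F(S)$.

(ii) For $t>0$, let $g(S)=\lfloor F(S)/t\rfloor+|S|$ and $h=1-2^{-g}$. The function $g$ is integer valued and strictly increasing. For $A\subsetneq B$ and $e\notin B$,
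$$h(e\mid A)\ge2^{-g(A)-1}\ge2^{-g(B)}\ge h(e\mid B),$$
so $h$ is submodular. An exact optimizer of $h$ over $\mathcal C$ optimizes $F$ up to an additive error of $(d+1)t$. By (1) and monotonicity, every positive value of $F$ is at least its least positive singleton value. After querying the $d$ singletons, we can therefore choose $t$ small enough for any prescribed relative accuracy. ∎
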